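# TAIL PROBABILITIES OF THE SEQUENTIAL BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Rao, Pathak and Koltchinskii proposed resampling until about $.632n$ distinct observations have been drawn, and showed that the result is close to Efron's bootstrap. We ask whether the two methods also agree, in ratio, on small tail probabilities, and we find exactly where they cease to agree.

Consider a smooth function of a vector of means, with finite sixth moments, nonsingular covariance matrix and positive asymptotic variance. Take a deviation of $x$ standard errors, where $x\to\infty$ and $x=o(n^{1/3})$. If the statistic is scaled by $\sqrt n$, as in the percentile method, the ratio of the sequential to the ordinary tail probability is $\exp\{-(4-e)x^4/(8n)+o(1+x^4/n)\}$. If it is scaled by the square root of the random resample size, the ratio is $\exp\{-\kappa x^5/(4n^{3/2})+o(1)\}$, where $\kappa$ is a skewness coefficient.

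Hence, given an exponential moment and $\kappa\ne0$, the second version estimates the true tail with vanishing relative error only for $x=o(n^{3/10})$, whereas Efron's bootstrap does so for all $x=o(n^{1/3})$. The cause is that a tail event of probability $p$ shifts the resample size by $\log(1/p)$ draws. The full range is recovered by stopping instead when about $.264n$ observations have been drawn at least twice.

*Keywords and phrases:* sequential bootstrap, relative error, moderate deviations, stopping rules, local limit theorem, Poissonization, empirical processes, quantiles

*AMS subject classification:* Primary 62G09; Secondary 60F10, 62L10

## 1. INTRODUCTION

Suppose that $X_1,\dots,X_n$ are independent observations from a distribution with mean $\mu$, variance $\sigma^2>0$ and skewness $\gamma=E(X_1-\mu)^3/\sigma^3$. For this introductory example, assume that $Ee^{c|X_1|}<\infty$ for some $c>0$. Write $\mu_n$ and $\sigma_n^2$ for the mean and variance of the empirical distribution. We wish to estimate

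$$p(x)=P\{\sqrt n(\mu_n-\mu)\ge\sigma x\}\tag{1.1}$$

for large $x$, where the appropriate measure of accuracy is the relative error.

Draw from the sample with replacement. Let $\hat\mu_s$ be the mean of the first $s$ draws, and let $\hat P$ denote probability given the data. The estimate of Efron (1979) is

$$\hat p_E(x)=\hat P\{\sqrt n(\hat\mu_n-\mu_n)\ge\sigma_nx\}.\tag{1.2}$$

When $\gamma\neq0$, the normal approximation has vanishing relative error only in the range $x=o(n^{1/6})$ (Cramér (1938)). Hall (1990) showed that (1.2) extends this range to $x=o(n^{1/3})$. See Jing, Feuerverger and Robinson (1994) for the studentized mean, and Robinson and Skovgaard (1998) for smooth functions of means.

The number of distinct observations in Efron's resample is random. To make resamples equally informative, Rao, Pathak and Koltchinskii (1997) stop just before the $(m+1)$st distinct observation appears, where $m=\lfloor(1-e^{-1})n\rfloor$. The resample size $N$ is then random, and there are two natural estimates of (1.1):

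$$\hat p_P(x)=\hat P\{\sqrt n(\hat\mu_N-\mu_n)\ge\sigma_nx\},\qquad \hat p_S(x)=\hat P\{\sqrt N(\hat\mu_N-\mu_n)\ge\sigma_nx\}.\tag{1.3}$$

The first is the one implicit in the percentile method. The second uses the pivot proposed by those authors.

They proved that the sequential and ordinary empirical measures are within $O_p(n^{-3/4})$ of each other over Donsker classes. Babu, Pathak and Rao (1999) treated second-order correctness through a conditioned Poisson scheme, and Shoemaker and Pathak (2001) reported favourable simulations. These comparisons do not control relative errors far in the tails. The large deviation principles of Trashorras and Wintenberger (2014) for exchangeable weights concern the leading exponent when $x$ is of order $\sqrt n$.

It seems not to have been asked whether fixing the information content preserves the tail accuracy found by Hall. It does not. We show that, for $x\to\infty$ with $x=o(n^{1/3})$, almost surely

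$$\frac{\hat p_P(x)}{\hat p_E(x)}=\exp\Big\{-\frac{4-e}{8}\,\frac{x^4}{n}+o\Big(1+\frac{x^4}n\Big)\Big\},\tag{1.4}$$

$$\frac{\hat p_S(x)}{\hat p_E(x)}=\exp\Big\{-\frac{\gamma}{24}\,\frac{x^5}{n^{3/2}}+o(1)\Big\}.\tag{1.5}$$

Thus $\hat p_P$ breaks down at $x\asymp n^{1/4}$, always by underestimating the tail. For a skewed population, $\hat p_S$ breaks down at $x\asymp n^{3/10}$.

Both formulas extend to smooth functions of means, with $\gamma/6$ replaced by a coefficient $\kappa$. The constant in (1.4) depends on neither the statistic nor the population. It also governs sample quantiles and, up to an error $O(\log n)$ in the exponent, suprema over Vapnik–Červonenkis classes. We work with a family of stopping rules, which both explains the loss and shows how to avoid it.

## 2. STOPPING RULES AND A HEURISTIC CALCULATION

Fix a nonempty proper subset $R$ of the positive integers. Say that a draw *counts* if it is the $j$th draw of its observation for some $j\in R$. Observations are distinguished by their indices, so ties play no role. Put $g(w)=\#(R\cap[1,w])$, and let $W_i(s)$ be the number of times observation $i$ occurs in the first $s$ draws. Define

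$$K_s=\sum_{i=1}^ng(W_i(s)),\qquad N=\max\{s:K_s\le m\}.\tag{2.1}$$

Let $G(t)$ be the expectation of $g$ under the Poisson law with mean $t$, and let $W$ be Poisson with mean 1. Then

$$G'(1)=P(W+1\in R)=\operatorname{Cov}(W,g(W)),\qquad G''(1)=P(W+2\in R)-G'(1).$$

Define $b$, $v$ and $h$ by

$$b=-\frac{G''(1)}{G'(1)},\qquad v=\frac{\operatorname{Var}g(W)}{G'(1)^2}-1,\qquad m=nG(1)+G'(1)h.\tag{2.2}$$

Since $g$ is not affine, $v>0$. We always take $h=o(n)$, so that $m\le N<\infty$ almost surely for large $n$. The *standard* choice is $m=\lfloor nG(1)\rfloor$, for which $h=O(1)$. Two cases are of particular interest.

| $R$ | quantity held fixed | $G(1)$ | $b$ | $v$ |
|---|---|---|---|---|
| $\{1\}$ | observations drawn at least once | $1-1/e\simeq.632$ | $1$ | $e-2$ |
| $\{2\}$ | observations drawn at least twice | $1-2/e\simeq.264$ | $0$ | $2e-5$ |

The first row is the scheme of Rao, Pathak and Koltchinskii. As we shall see, $N$ is asymptotically normal with variance $vn$. (Formula (2.8) of their technical report has $e-1$, but the sum (2.7) there equals $(e-2)n+O(1)$.)

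Here is a heuristic account of (1.4) and (1.5), for standard $m$. A resample whose mean is $x$ standard errors too large looks as if observation $i$ had been drawn with probability $\ell_i/n$, where

$$\ell_i\simeq1+\frac{x(X_i-\mu_n)}{\sigma_n\sqrt n}.$$

The $\ell_i$ have mean 1 and variance about $x^2/n$. Therefore

$$K_s\simeq\sum_iG(s\ell_i/n)\simeq m+G'(1)\,(s-n-bx^2/2),$$

and sampling stops near $n+bx^2/2$. For $R=\{1\}$, this says that unequal probabilities produce more repetitions and so delay the arrival of new observations.

With a fixed size $s$, the tail of the pivot is roughly $\exp\{-x^2/2+\gamma x^3/(6\sqrt s)\}$. Changing $s$ from $n$ to $n+bx^2/2$ multiplies this by $\exp\{-b\gamma x^5/(24n^{3/2})\}$.

With scaling by $\sqrt n$, the tail is roughly $\exp\{-sx^2/(2n)\}$. Averaging over a normal $s$ with mean $n+bx^2/2$ and variance $vn$ gives the factor $\exp\{-(2b-v)x^4/(8n)\}$.

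A tail probability is sensitive to shifts of order $1/x$ in the pivot. The known $O_p(n^{-1/4})$ bound on the difference of the pivots is therefore too coarse to justify this calculation. We use a local limit theorem instead.

## 3. MATHEMATICAL JUSTIFICATION: THE JOINT LAW OF THE RESAMPLE SIZE AND THE RESAMPLE MEAN

Throughout, the dimension $d$ and the set $R$ are fixed, and $c,C$ denote positive constants. Asymptotic statements are proved for arbitrary sequences of parameters satisfying their hypotheses. They are therefore uniform in those parameters.

Our tools are Cramér's exponential tilting and the representation of occupancy counts by conditioned Poisson variables (see Holst (1979) and Babu, Pathak and Rao (1999)). The first lemma is a version of the local limit theorem of Stone (1965). Its proof follows the method in Breiman (1968, Chapter 10).

**Lemma 3.1.** For each $n$, let $\xi_1,\dots,\xi_n$ be independent random vectors in $\mathbb Z^q\times\mathbb R^d$, where $q\ge0$ is fixed. Let $(U,T)$ be their sum, and assume that $EU\in\mathbb Z^q$. Let $\varphi$ be the characteristic function of the centred sum. Suppose that

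(a) $n^{-1}\sum\operatorname{Cov}\xi_i\to\Gamma$, a nonsingular matrix, and $n^{-1}\sum E|\xi_i|^3=O(1)$;

(b) for each $\varepsilon>0$ there is $c>0$ such that, for large $n$, $|\varphi(\omega_1,\omega_2)|\le e^{-cn}$ whenever $\omega_1\in[-\pi,\pi]^q$, $|\omega_1|\ge\varepsilon$ and $|\omega_2|\le c$.

If $\Delta\to\infty$ and $\Delta=o(\sqrt n)$, then

$$P\{U=EU,\ T-ET\in[0,\Delta)^d\}\sim\Delta^d(2\pi n)^{-(q+d)/2}(\det\Gamma)^{-1/2}.\tag{3.1}$$

**Proof:** Call the right side $B_n$, and define the measure

$$M_n(\cdot)=B_n^{-1}P\{U=EU,\ (T-ET)/\Delta\in\cdot\}.$$

Let $f$ be continuous and integrable, with compactly supported Fourier transform $\hat f$. Fourier inversion gives

$$\int f\,dM_n=\frac{\Delta^d}{(2\pi)^{q+d}B_n}\int_{[-\pi,\pi]^q\times\mathbb R^d}\hat f(\Delta\omega_2)\varphi(\omega)\,d\omega.$$

Only $\omega_2=O(1/\Delta)$ contributes. By (b), the region $|\omega_1|\ge\varepsilon$ is negligible. Symmetrization and (a) give

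$$|\varphi(\omega)|^2\le\exp(-cn|\omega|^2+Cn|\omega|^3),$$

which is a Gaussian bound on the remaining region if $\varepsilon$ is small. Replace $\omega$ by $\omega/\sqrt n$. Lyapunov's theorem and dominated convergence yield $\int f\,dM_n\to\int f$.

Choose such an $f$ that is strictly positive, for example a product of sums of two translated Fejér kernels. The conclusion also applies to each function $f(z)e^{i\omega\cdot z}$. By Lévy's continuity theorem, $f\,dM_n$ converges weakly to $f\,dz$. Integrating $1_{[0,1)^d}/f$ proves (3.1). ∎

Now let $Q=Q_n$ be a distribution on $\mathbb R^d$ with mean zero and identity covariance matrix. Let $\delta=\delta_n$ satisfy

$$\delta\to0,\qquad\delta\ge n^{-1/5},\qquad\int(1+|z|^6)e^{4\delta|z|}\,dQ(z)=O(1).\tag{3.2}$$

Put $\Delta=\delta^{-1/2}$, and let $S_s$ be the sum of $s$ independent draws from $Q$. Define

$$\psi(\lambda)=\log\int e^{\lambda\cdot z}dQ(z),\qquad I(y)=\sup_\lambda\{\lambda\cdot y-\psi(\lambda)\}.$$

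On $|\lambda|<4\delta$, the derivatives of $\psi$ up to order six are bounded, and $\nabla^2\psi=\mathrm{Id}+O(\delta)$. Hence, for $|y|\le2\delta$, the supremum is attained at $\lambda=\nabla I(y)=y+O(|y|^2)$, and $\nabla^2I(y)=\mathrm{Id}+O(\delta)$. Chernoff's bound, applied to each coordinate, gives

$$P\{|S_s/s|>\delta\}\le2d\,e^{-cs\delta^2}.\tag{3.3}$$

**Lemma 3.2.** Under (3.2), for $|y|\le2\delta$,

$$f_n(y):=(n/\Delta)^dP\{S_n-ny\in[0,\Delta)^d\}\sim(n/2\pi)^{d/2}e^{-nI(y)}.$$

**Proof:** Tilt $Q$ by $\lambda=\nabla I(y)$. On the event in question, the likelihood ratio of the original law to the tilted law is $\exp\{-nI(y)+O(\delta\Delta)\}$, and $\delta\Delta\to0$. Apply Lemma 3.1 with $q=0$ to the tilted draws. ∎

For resampling, $Q$ is the empirical distribution of points $\zeta_1,\dots,\zeta_n$, and $N$ is defined from the draws by (2.1). Set

$$f(s,y)=(s/\Delta)^dP\{N=s,\ S_s-sy\in[0,\Delta)^d\}.$$

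The main result of this section does not refer to any particular statistic.

**Theorem 3.1.** Assume (3.2), $\delta\max_i|\zeta_i|\to0$ and $h=o(\delta n)$. Let $s=(1+\alpha)n$ be an integer with $|\alpha|\le\delta$, and let $|y|\le2\delta$. Then

$$f(s,y)\sim\Big(\frac n{2\pi}\Big)^{d/2}e^{-sI(y)}\cdot\frac1{\sqrt{2\pi vn}}\exp\Big\{-(1+o(1))\frac{nD^2}{2v}\Big\},\tag{3.4}$$

where

$$D=\alpha-\frac hn-\frac b2|y|^2+O(\alpha^2+|y|^3).\tag{3.5}$$

Moreover,

$$P\{|N-n|>\delta n\ \text{ or }\ |S_N/N|>\delta\}\le Cne^{-cn\delta^2}.\tag{3.6}$$

**Proof:** Let $W_1,\dots,W_n$ be independent Poisson variables with mean 1, and put

$$\xi_i=(W_i,\ g(W_i),\ W_i\zeta_i),\qquad\rho=n^{-1}\#\{i:W_i+1\in R\}.$$

Given $\sum W_i=s$, the $W_i$ have the law of the counts after $s$ draws. Also, $N=s$ if and only if $K_s=m$ and the next draw counts. Therefore

$$P\{N=s,\ S_s-sy\in[0,\Delta)^d\}=\frac{E[\rho\,1_{\mathcal E}]}{P\{\sum W_i=s\}},\tag{3.7}$$

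where $\mathcal E$ is the event $\sum\xi_i\in\{s\}\times\{m\}\times(sy+[0,\Delta)^d)$.

Since $\sum\zeta_i=0$, the average covariance matrix of the $\xi_i$ is

$$\Gamma=\begin{pmatrix}1&G'(1)\\G'(1)&\operatorname{Var}g(W)\end{pmatrix}\oplus\mathrm{Id}.$$

It satisfies $\det\Gamma=1/(\Gamma^{-1})_{22}=vG'(1)^2$.

Let $\Psi(\theta)=n^{-1}\sum\log Ee^{\theta\cdot\xi_i}$, and let $J$ be its Legendre transform. Tilting by $\theta=(\theta_1,\theta_2,\theta_3)$ reweights the law of $W_i$ by

$$\exp\{(\theta_1+\theta_3\cdot\zeta_i)w+\theta_2g(w)\}.$$

If $|\theta|=O(\delta)$, both coefficients tend to zero uniformly in $i$. The tilted laws then tend to the Poisson law with mean 1, in total variation and in every moment. It follows that $\nabla^2\Psi=\Gamma+o(1)$ on every ball of radius $O(\delta)$ about zero. By strong convexity, each point within $O(\delta)$ of $\nabla\Psi(0)=(1,G(1),0)$ equals $\nabla\Psi(\theta)$ for some $\theta=O(\delta)$. At such points $\nabla^2J=\Gamma^{-1}+o(1)$.

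Choose $\theta$ so that

$$\nabla\Psi(\theta)=\nu:=(s/n,\ m/n,\ sy/n).$$

The tilted $\xi_i$ satisfy condition (a) of Lemma 3.1 with $q=2$. To check (b), note that the differences $(1,g(w+1)-g(w))$ include both $(1,0)$ and $(1,1)$. So the characteristic function of $(W,g(W))$ has modulus less than 1 off $2\pi\mathbb Z^2$. At least half of the indices satisfy $|\zeta_i|^2\le2d$. For these indices, if $|\omega_1|\ge\varepsilon$ and $|\omega_2|$ is small enough, the argument $\omega_1+(\omega_2\cdot\zeta_i,0)$ stays at distance at least $\varepsilon/2$ from $2\pi\mathbb Z^2$. The corresponding factors of $\varphi$ have modulus bounded away from 1, which proves (b).

Under the tilted law, $E\rho\to G'(1)$. By Hoeffding's inequality, $|\rho-E\rho|\le n^{-1/4}$ except with probability $2e^{-2\sqrt n}$, which is negligible compared with (3.1). On $\mathcal E$ the likelihood ratio is $\exp\{-nJ(\nu)+O(\delta\Delta)\}$. Thus

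$$E[\rho\,1_{\mathcal E}]\sim\Delta^d(2\pi n)^{-(d+2)/2}\,v^{-1/2}e^{-nJ(\nu)}.\tag{3.8}$$

To evaluate $J(\nu)$, put $\lambda=\nabla I(y)$ and $\ell_i=e^{\lambda\cdot\zeta_i-\psi(\lambda)}$. Consider the second tilt

$$\theta^\circ=(\log(s/n)-\psi(\lambda),\ 0,\ \lambda).$$

Under it, the $W_i$ are Poisson with means $(1+\alpha)\ell_i$. Hence

$$\nu^\circ:=\nabla\Psi(\theta^\circ)=\Big(\frac sn,\ \frac1n\sum_iG((1+\alpha)\ell_i),\ \frac{sy}n\Big),$$

$$nJ(\nu^\circ)=s\log(s/n)-s+n+sI(y).$$

The points $\nu$ and $\nu^\circ$ differ only in the second coordinate, and that coordinate of $\nabla J(\nu^\circ)=\theta^\circ$ is zero. With $D=(\nu_2^\circ-\nu_2)/G'(1)$, Taylor's formula therefore gives

$$J(\nu)=J(\nu^\circ)+(1+o(1))D^2/(2v).$$

By Stirling's formula, the denominator in (3.7) is asymptotic to $(2\pi n)^{-1/2}\exp\{-s\log(s/n)+s-n\}$. Together with (3.8), this proves (3.4).

Next, $\ell_i-1=\lambda\cdot\zeta_i+O(|\lambda|^2(1+|\zeta_i|^2))$. Consequently

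$$\frac1n\sum\ell_i=1,\qquad\frac1n\sum(\ell_i-1)^2=|y|^2+O(|y|^3),\qquad\frac1n\sum|\ell_i-1|^3=O(|y|^3).$$

Expanding $G$ about 1 yields

$$\nu_2^\circ=G(1)+G'(1)\alpha+\tfrac12G''(1)|y|^2+O(\alpha^2+|y|^3),$$

which is (3.5).

Finally, $g$ is 1-Lipschitz, so the usual coupling of binomial and Poisson variables gives $EK_s=nG(s/n)+O(1)$ for $s\le2n$. Changing one draw changes $K_s$ by at most 1. The bounded differences inequality (McDiarmid (1989)) then gives

$$P\{|K_s-EK_s|\ge r\}\le2e^{-2r^2/s}.$$

Apply this at $s=n\pm\delta n+O(1)$, using $\{N\ge s\}=\{K_s\le m\}$. We obtain $P\{|N-n|>\delta n\}\le Ce^{-cn\delta^2}$. Summing (3.3) over the remaining values of $s$ proves (3.6). ∎

## 4. MATHEMATICAL JUSTIFICATION: RELATIVE ERRORS IN THE TAILS

Let $H=H_n$ be a measurable function on $\mathbb R^d$ with $H(0)=0$ and $|\nabla H(0)|=1$. Assume that its derivatives up to order five are continuous and bounded on a fixed ball about zero, uniformly in $n$. With $u=\nabla H(0)$, put

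$$\kappa_n=\frac16\int(u\cdot z)^3dQ(z)+\frac12\,u^{T}\nabla^2H(0)u.\tag{4.1}$$

We first treat the data as fixed.

**Theorem 4.1.** Let the empirical distribution $Q$ of $\zeta_1,\dots,\zeta_n$ have mean zero, identity covariance matrix and sixth moment $O(1)$. Suppose that

$$x\to\infty,\qquad x\max_i|\zeta_i|=o(\sqrt n),\qquad h=O(x^2).$$

Let $p_E$, $p_P$ and $p_S$ be, respectively, the probabilities that $\sqrt nH(S_n/n)$, $\sqrt nH(S_N/N)$ and $\sqrt NH(S_N/N)$ are at least $x$. Then

$$\log\frac{p_P}{p_E}=-\frac{hx^2}{2n}-\frac{2b-v}8\,\frac{x^4}n+o\Big(1+\frac{x^4}n\Big),\tag{4.2}$$

$$\log\frac{p_S}{p_E}=-\frac{\kappa_nx^3(2h+bx^2)}{4n^{3/2}}+O\Big(\frac{x^3}n+\frac{x^6}{n^2}\Big)+o(1).\tag{4.3}$$

If also $x=o(n^{1/3})$, then, conditionally on $\sqrt NH(S_N/N)\ge x$,

$$\frac{N-n-h-b\log(1/p_S)}{\sqrt n}\ \text{ converges in law to }\ \mathcal N(0,v).\tag{4.4}$$

The remainder in (4.3) is always $o(1+x^5/n^{3/2})$, and it is $o(1)$ when $x=o(n^{1/3})$. The proof uses two lemmas, valid for any $Q$ satisfying (3.2).

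**Lemma 4.1.** For large $n$ and $0\le a\le\delta/2$, there are $y_a$ and $\tau_a\geq 0$ such that

$$H(y_a)=a,\qquad\nabla I(y_a)=\tau_a\nabla H(y_a),\qquad|y_a|=a+O(a^2).$$

The function $\Lambda(a)=I(y_a)$ satisfies $\Lambda(0)=0$ and

$$\Lambda'(a)=\tau_a=a-3\kappa_na^2+c_3a^3+c_4a^4+O(a^5).\tag{4.5}$$

Here $c_3$ and $c_4$ are fixed polynomials in the moments of $Q$ up to order five and the derivatives of $H$ at zero up to order four.

**Proof:** For $0\le\tau\le\delta$, the map $\lambda\mapsto\tau\nabla H(\nabla\psi(\lambda))$ is a contraction of the ball $|\lambda|\le2\tau$, with Lipschitz constant $O(\tau)$. Its fixed point $\lambda(\tau)$ is continuously differentiable. Put $y(\tau)=\nabla\psi(\lambda(\tau))$ and $a(\tau)=H(y(\tau))$. Then

$$a'(\tau)=1+O(\tau),\qquad\frac d{d\tau}I(y(\tau))=\lambda(\tau)\cdot y'(\tau)=\tau a'(\tau).$$

Inverting $a(\tau)$ defines $\tau_a$ and $y_a$, and shows that $\Lambda'(a)=\tau_a$.

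Repeated substitution of Taylor polynomials in the fixed point equation expands $\lambda(\tau)$, $y(\tau)$ and $a(\tau)$ to degree four. The remainders are $O(\tau^5)$, and the coefficients are polynomials of the stated kind. The first terms are

$$\lambda=\tau u+\tau^2\nabla^2H(0)u+O(\tau^3),\qquad y=\lambda+\frac{\tau^2}2\int(u\cdot z)^2z\,dQ+O(\tau^3).$$

They give $a(\tau)=\tau+3\kappa_n\tau^2+O(\tau^3)$. Inverting the expansion of degree four proves (4.5). ∎

**Lemma 4.2.** Suppose that $a\sqrt n\to\infty$, $a=o(\delta)$, $s\sim n$, $\delta/2\le r\le2\delta$ and $\varepsilon_n\to0$. Then

$$\Big(\frac n{2\pi}\Big)^{d/2}\int_{H(y)\ge a,\ |y|\le r}e^{-sI(y)+\varepsilon_nn|y-y_a|^2}dy\sim\frac{e^{-s\Lambda(a)}}{a\sqrt{2\pi n}}.$$

**Proof:** Let $\lambda=\nabla I(y_a)$, so that $|\lambda|\sim a$. Put $z=\sqrt s(y-y_a)$ and $w=\sqrt s\,\lambda\cdot z$, and let $z_\perp$ be the component of $z$ orthogonal to $\lambda$. By Taylor's formula,

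$$sI(y)=s\Lambda(a)+w+(\tfrac12+o(1))|z|^2,\qquad s\tau_a(H(y)-a)=w+O(a|z|^2).$$

On the domain of integration, therefore, $w\ge-Ca|z|^2$. After removal of the factor $e^{-s\Lambda(a)}$, the integrand is at most $\exp(-|w|-|z_\perp|^2/4)$.

For fixed $z_\perp$ and $w\neq0$, the integrand times the indicator of the domain tends to $1_{\{w>0\}}\exp(-w-|z_\perp|^2/2)$, because $s|\lambda|^2\to\infty$. Since $dy=s^{-(d+1)/2}|\lambda|^{-1}dw\,dz_\perp$, the result follows by dominated convergence. ∎

**Proof of Theorem 4.1:** Let $M=\max|\zeta_i|$, so that $1\le M=O(n^{1/6})$. Choose

$$\delta=\max\big\{n^{-1/5},\ (x/(M\sqrt n))^{1/2}\big\}.$$

Then $\delta M\to0$ and $x=o(\delta\sqrt n)$, so Theorem 3.1 applies. The main terms obtained below for $p_E$, $p_P$ and $p_S$ are all $\exp\{-(\frac12+o(1))x^2\}$. Since $n\delta^2/(x^2+\log n)\to\infty$, the events in (3.6), and in (3.3) with $s=n$, are negligible in comparison.

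The function $f(s,\cdot)$ is the density, on the event $N=s$, of $S_s/s$ minus an independent uniform vector in $[0,\Delta/s)^d$. For $a\asymp x/\sqrt n$, put

$$P(s,a)=P\{N=s,\ H(S_s/s)\ge a,\ |S_s/s|\le\delta\}.$$

Since $H$ is Lipschitz near zero,

$$\int_{H\ge a+C\Delta/n,\ |y|\le\delta/2}f(s,y)\,dy\ \le\ P(s,a)\ \le\ \int_{H\ge a-C\Delta/n,\ |y|\le2\delta}f(s,y)\,dy.\tag{4.6}$$

Changing $a$ by $C\Delta/n$ changes $s\Lambda(a)$ by $O(a\Delta)=o(1)$. The same bounds hold for a resample of fixed size, with $f_n$ in place of $f(s,\cdot)$. Lemmas 3.2 and 4.2 thus give

$$p_E\sim\frac{\exp\{-n\Lambda(x/\sqrt n)\}}{x\sqrt{2\pi}}.\tag{4.7}$$

This argument for (4.7) applies to any $Q$ satisfying (3.2), provided that $x\to\infty$ and $x=o(\delta\sqrt n)$.

Now let $|s-n|\le\delta n$, and set

$$t=\frac{s-n-h-bna^2/2}{\sqrt n},\qquad\eta=\frac{x^3}n\asymp\sqrt n\,a^3.$$

Write $z=\sqrt n(y-y_{a'})$, where $a'=a\pm C\Delta/n$ is the relevant level in (4.6). For $|y|\le2\delta$ we have

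$$\sqrt n\,|y|^2=\sqrt n\,a^2+O(\eta+\delta|z|)+o(1),\qquad\sqrt n\,|y|^3=O(\eta+\delta|z|).$$

Also $\alpha=t/\sqrt n+O(a^2)$, so $\sqrt n\,\alpha^2=O(\eta+\delta|t|)$. Hence (3.5) becomes

$$\sqrt n\,D=t+O(\eta)+o(1+|t|+|z|),$$

and therefore

$$(1+o(1))nD^2=t^2+O(\eta|t|+\eta^2)+o(1+t^2+|z|^2).$$

Insert (3.4) in (4.6). Lemma 4.2 absorbs the term $o(|z|^2)$, leaving

$$P(s,a)=\frac{e^{-s\Lambda(a)}}{a\sqrt{2\pi n}}\cdot\frac1{\sqrt{2\pi vn}}\exp\Big\{-\frac{t^2}{2v}+O(\eta|t|+\eta^2)+o(1+t^2)\Big\}.\tag{4.8}$$

As $s$ varies with $a$ fixed, $t$ runs over a grid of mesh $n^{-1/2}$ that covers $|t|\le\delta\sqrt n/2$.

To prove (4.2), take $a=x/\sqrt n$ and put $\beta=x^2/(2\sqrt n)$. Then $\eta=o(\beta)$, $\beta=o(\delta\sqrt n)$ and $\sqrt n\Lambda(a)\sim\beta$. By (4.7) and (4.8),

$$\frac{P(s,a)}{p_E}=\frac1{\sqrt{2\pi vn}}\exp\Big\{-\frac{(t+v\beta)^2}{2v}-\frac{hx^2}{2n}-\Big(b-\frac v2\Big)\beta^2+o(1+t^2+\beta^2)\Big\}.$$

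The remainder is $o(1+(t+v\beta)^2+\beta^2)$. Summation over $s$ is then a Gaussian Riemann sum centred at $-v\beta$, and it yields (4.2).

To prove (4.3), we sum $P(s,a_s)$ with $a_s=x/\sqrt s$. Keep $a=x/\sqrt n$ and the corresponding $t$. Replacing $a$ by $a_s$ changes $t$ by $O(a^2|t|+\eta)$, which is absorbed in the remainder of (4.8). By (4.5),

$$\frac d{ds}\{s\Lambda(a_s)\}=\Lambda(a_s)-\tfrac12a_s\Lambda'(a_s)=\tfrac12\kappa_na^3+O(a^4+a^3|\alpha|).$$

Since $s-n=h+bx^2/2+t\sqrt n$, integration gives

$$s\Lambda(a_s)-n\Lambda(a)=\frac{\kappa_nx^3(2h+bx^2)}{4n^{3/2}}+O(\eta|t|+\eta^2)+o(t^2).$$

Consequently

$$\frac{P(s,a_s)}{p_E}=\frac1{\sqrt{2\pi vn}}\exp\Big\{-\frac{\kappa_nx^3(2h+bx^2)}{4n^{3/2}}-\frac{t^2}{2v}+O(\eta|t|+\eta^2)+o(1+t^2)\Big\}.\tag{4.9}$$

Summed against the Gaussian weights, the remainder contributes a factor $\exp\{O(\eta+\eta^2)+o(1)\}$. This proves (4.3).

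If $x=o(n^{1/3})$, then $\eta\to0$, and (4.9) shows that the conditional law of $t$ tends to $\mathcal N(0,v)$. By (4.3), (4.5) and (4.7), $\log(1/p_S)=x^2/2+o(\sqrt n)$. This proves (4.4). ∎

We now pass to random data. Let $Y_1,Y_2,\dots$ be independent and identically distributed in $\mathbb R^d$, with mean $\mu$ and nonsingular covariance matrix $\Sigma$. Let $\mu_n$ and $\Sigma_n$ be their empirical counterparts, and let $\hat\mu_s$ be the mean of the first $s$ draws.

Let $A(y,z)$ be measurable and infinitely differentiable near $(\mu,\mu)$, with $A(z,z)=0$. Denote by $A'$ and $A''$ its gradient and Hessian in $y$ at $(\mu,\mu)$. Assume that $\sigma^2=A'^{T}\Sigma A'>0$, and let $\sigma_n^2$ be the same expression evaluated at $\mu_n$ and $\Sigma_n$. Put

$$\kappa=\frac{E\{A'\cdot(Y_1-\mu)\}^3}{6\sigma^3}+\frac{(\Sigma A')^{T}A''(\Sigma A')}{2\sigma^3}.\tag{4.10}$$

Define $p(x)$, $\hat p_E(x)$, $\hat p_P(x)$ and $\hat p_S(x)$ by (1.1)–(1.3), with $A(\mu_n,\mu)$ and $A(\hat\mu_s,\mu_n)$ replacing the differences of means.

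For the mean, $\kappa=\gamma/6$. For the studentized mean, take $Y=(X,X^2)$ and $A(y,z)=(y_1-z_1)/\sqrt{y_2-y_1^2}$. Then $\sigma=\sigma_n=1$ and $\kappa=-\gamma/3$. In that case the moment and nonsingularity assumptions refer to $(X,X^2)$.

**Theorem 4.2.** Suppose that $E|Y_1|^6<\infty$, $x\to\infty$ and $h=O(x^2)$.

(i) If $x=O(n^{1/3})$, or if $Y_1$ is bounded and $x=o(\sqrt n)$, then almost surely the conclusions of Theorem 4.1 hold for $\hat p_E(x)$, $\hat p_P(x)$ and $\hat p_S(x)$, with $\kappa$ in place of $\kappa_n$.

(ii) If $Ee^{c|Y_1|}<\infty$ for some $c>0$ and $x=o(n^{1/3})$, then $\hat p_E(x)/p(x)\to1$ in probability.

Part (ii) is the known accuracy of Efron's bootstrap discussed in Section 1. We include a proof under the present assumptions.

**Proof:** Take

$$\zeta_i=\Sigma_n^{-1/2}(Y_i-\mu_n),\qquad H_n(y)=A(\mu_n+\Sigma_n^{1/2}y,\ \mu_n)/\sigma_n.$$

Almost surely, the sixth empirical moment is bounded and $\max|\zeta_i|=o(n^{1/6})$. If $Y_1$ is bounded, then $\max|\zeta_i|=O(1)$. So Theorem 4.1 applies in either case.

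The coefficient $\kappa_n$ is a smooth function of the sample moments up to order three. By the law of the iterated logarithm, $\kappa_n-\kappa=O(n^{-1/2}\log n)$ almost surely. Replacing $\kappa_n$ by $\kappa$ therefore changes (4.3) by $O(x^5n^{-2}\log n)$. This is $o(1)$ when $x\le n^{1/3}$, and $O(x^6/n^2)$ otherwise. Part (i) follows.

For (ii), apply (4.7) also to the law of $\Sigma^{-1/2}(Y_1-\mu)$, with $\delta=n^{-1/6}$ and $H(y)=A(\mu+\Sigma^{1/2}y,\mu)/\sigma$. Denote the sample and population versions of $\Lambda$ by $\hat\Lambda$ and $\Lambda$. Their coefficients in (4.5) are the same smooth functions of the sample and population moments up to order five, so they differ by $O_p(n^{-1/2})$. With $a=x/\sqrt n$,

$$\log\frac{\hat p_E(x)}{p(x)}=n\{\Lambda(a)-\hat\Lambda(a)\}+o_p(1)=O_p(\sqrt n\,a^3+na^6)+o_p(1)=o_p(1).\qquad∎$$

Formulas (1.4) and (1.5) are the case $b=1$, $v=e-2$, $h=O(1)$, $\kappa=\gamma/6$ of part (i). Call an estimate *accurate at $x$* if its ratio to $p(x)$ tends to 1 in probability.

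*Corollary 4.2.1:* Assume that $Ee^{c|Y_1|}<\infty$ for some $c>0$, that $x\to\infty$ and that $x=o(n^{1/3})$. Take $R=\{1\}$ and $m=\lfloor(1-e^{-1})n\rfloor$.

(a) $\hat p_P$ is accurate at $x$ if and only if $x=o(n^{1/4})$.

(b) If $\kappa\ne0$, then $\hat p_S$ is accurate at $x$ if and only if $x=o(n^{3/10})$. If $\kappa=0$, it is accurate at every such $x$.

*Corollary 4.2.2:* Under the same assumptions on $Y_1$ and $x$, the estimate $\hat p_S$ is accurate at $x$, whatever the value of $\kappa$, for either of the rules

$$R=\{2\},\quad m=\lfloor(1-2e^{-1})n\rfloor;\qquad\qquad R=\{1\},\quad m=\Big\lfloor(1-e^{-1})n-\frac{x^2}{2e}\Big\rfloor.$$

Both corollaries follow by substitution in (4.2) and (4.3). For the two rules of Corollary 4.2.2, $2h+bx^2=O(1)$.

The second rule keeps the information content constant, at roughly $.632n-.368\log(1/p(x))$ distinct observations. However, it depends on $x$, and within the range $h=O(x^2)$ this is unavoidable. Indeed, if $b\kappa\ne0$, accuracy at both $x$ and $2x$ requires $2h+bx^2$ and $2h+4bx^2$ to be $o(n^{3/2}/x^3)$. Together these force $x=o(n^{3/10})$.

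Finally, we consider quantiles and empirical processes, for which no moments are needed. Take standard $m$. Let $P_n$ be the empirical measure of independent observations with law $P$, and let $\hat P_{n,s}$ be the empirical measure of the first $s$ draws.

Suppose first that the observations are real, with a continuous distribution. Let $j/n\to q\in(0,1)$, with $x=(nq-j)/\sqrt{nq(1-q)}\to\infty$. The resampled $q$-quantile is at most the $j$th order statistic $X_{(j)}$ exactly when the resample gives mass at least $q$ to $(-\infty,X_{(j)}]$. Apply Theorem 4.1 to the standardized indicators of this half-line. The logarithm of the ratio of the sequential to the ordinary probability of this event is again

$$-\frac{2b-v}8\,\frac{x^4}n+o\Big(1+\frac{x^4}n\Big).$$

**Theorem 4.3.** Let $\mathcal C$ be a Vapnik–Červonenkis class of measurable sets containing a set $C_0$ with $0<P(C_0)<1$. Suppose that $a>0$, $a\to0$ and $na^2/\log n\to\infty$. Define $L$ by

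$$\hat P\Big\{\sup_{C\in\mathcal C}|\hat P_{n,n}(C)-P_n(C)|\ge a\Big\}=e^{-L}.$$

Then, almost surely,

$$\hat P\Big\{\sup_{C\in\mathcal C}|\hat P_{n,N}(C)-P_n(C)|\ge a\Big\}=\exp\Big\{-L-\Big(b-\frac v2+o(1)\Big)\frac{L^2}n+O(\log n)\Big\}.$$

For $R=\{1\}$ the constant is $(4-e)/2\simeq.641$.

**Proof:** By Sauer's lemma, $\mathcal C$ has polynomially many traces on the sample. Under either scheme, the event in question is thus a union of polynomially many events of the form "the resampled mass of $C$ exceeds (or falls below) $P_n(C)$ by at least $a$". Up to $O(\log n)$, its log probability equals that of the most likely such event.

Put $\sigma_n(C)^2=P_n(C)(1-P_n(C))$, and fix $\varepsilon>0$. When $\sigma_n(C)>\varepsilon$, Theorem 4.1 applies uniformly to the standardized indicators, with $x=a\sqrt n/\sigma_n(C)$. If the ordinary probability of such an event is $e^{-L'}$, then $L'\sim x^2/2\asymp na^2$. Its sequential probability is

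$$\exp\{-L'-(b-v/2)L'^2/n+o(1+na^4)\}.\tag{4.11}$$

When $\sigma_n(C)\le\varepsilon$, Bernstein's inequality and $N\ge m$ bound the probability under either scheme by

$$\sum_{s\ge m}e^{-sa^2/(3\varepsilon^2)}\le ne^{-ma^2/(3\varepsilon^2)}$$

for large $n$. Almost surely $\sigma_n(C_0)$ has a positive limit. So, for small $\varepsilon$, this bound is less than the probability of either event for $C_0$, and these sets may be ignored.

The function $L'\mapsto L'+(b-v/2)L'^2/n$ is increasing for $L'=o(n)$. The smallest $L'$ equals $L+O(\log n)\sim L$. Maximizing (4.11) completes the proof. ∎

## 5. CONCLUDING REMARKS

Variation in the number of distinct observations contributes to the tail accuracy of Efron's bootstrap. Extreme resamples tend to repeat observations more often. If the number of distinct observations is held fixed, they become longer instead, by about one draw per unit of $\log(1/p)$, and so carry the skewness of a larger sample.

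The same loss affects every rule $R=\{1,\dots,r\}$, that is, every rule in our family for which $g$ is concave. For these rules $b=P(W=r-1)/P(W\le r-1)>0$. Moreover, since $v>0$, no rule has both $b=0$ and $2b=v$. With standard $m$ and $\kappa\ne0$, therefore, no rule in the family matches Efron's range under both scalings.

Our results concern the estimation of tail probabilities. We have not determined the actual levels of tests calibrated by these estimates, nor treated deviations $x$ of order $\sqrt n$.
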